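# Bisection with simplex cones: a sharp evaluation bound in terms of the smallest certificate

Claude

*Autonomous unpublished manuscript*

**Abstract.** How close can a global minimisation method come to one which knows in advance where to look? We answer this question for Wood's multidimensional bisection problem, in which a function of $n$ variables, Lipschitz with respect to a simplex cone, is minimised within an initial simplex using exact evaluations. Suppose that $k\ge1$ ideally placed evaluations would certify the minimum to within $\varepsilon\ge0$. A modified deepest point bisection then finishes after $O(k^{\lceil n/2\rceil})$ evaluations, with a constant depending only on $n$. No slack in the Lipschitz condition is needed, and no method, even a randomised one, achieves a smaller exponent. For $n=2$ the algorithm is therefore within a constant factor of the best possible on every such function. If the simplex is replaced by the unit ball of any norm, and $n\ge2$, no bound in terms of $k$ and $n$ alone exists.

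*Key words:* Bisection, simplex, global optimisation, certificate, instance optimality.

## Introduction

Wood [14] extended the bisection method to higher dimensions by ordering space with a cone whose base is a simplex. His brackets are unions of similar simplexes, and their height falls geometrically from one iteration to the next. An iteration, however, costs one evaluation for each simplex in the bracket. The rate of convergence therefore does not tell us whether the evaluations are well spent.

For one variable there is a satisfying answer. Hansen, Jaumard and Lu [8] showed that the Piyavskii–Shubert method uses at most about four times as many evaluations as the best choice made with full knowledge of the function. For several variables, the comparable results [3, 16] assume that the true Lipschitz constant is strictly smaller than the one supplied. Their constants depend on this slack, and Wood's problem provides none.

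Our purpose is to show that simplex cones make slack unnecessary, and to find the exact order of the cost without it. We add one step to the deepest point form of Wood's method, and prove that the resulting algorithm needs $O(k^{\lceil n/2\rceil})$ evaluations whenever $k\ge1$ would suffice (Theorem 5.1). The tolerance enters only through $k$, and may be zero. The exponent is best possible (Theorem 7.1). For $n\ge2$ the result has no analogue for the spherical cone, or for any other cone defined by a norm (Theorem 7.2). Table 1 sums up the position.

**Table 1.** Evaluations needed by the best method, in the worst case over problems which $k$ ideally placed evaluations would solve

| Number of variables | Simplex cone | Cone of a norm |
|---|---|---|
| $n=1$ | order $k$ (see [8]) | the same cone |
| $n=2$ | order $k$ | unbounded, already for $k=28$ |
| $n\ge3$ | order $k^{\lceil n/2\rceil}$ | unbounded, already for $k=5^n+3$ |

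Throughout, the search takes place within the initial simplex, and we count evaluations or membership tests rather than arithmetic operations. The letter $C_n$ denotes a constant depending only on $n$, not always the same one.

Section 1 reviews multidimensional bisection, and Section 2 introduces two measures of the difficulty of a problem. The algorithm is stated in Section 3, its iterative step is studied in Section 4, and the main theorem is proved in Section 5. Section 6 treats membership tests. The examples which establish sharpness are in Section 7, and related work is discussed in Section 8.

## 1. Multidimensional bisection reviewed: The cone and the bracket

Fix $n\ge1$ and put $d=n+1$. Let $u_1,\dots,u_d$ be unit vectors in $\mathbb R^n$ with sum zero and $u_\mu\cdot u_\nu=-1/n$ for $\mu\ne\nu$. Define

$$\lambda_\nu(p)=-n\,u_\nu\cdot p,\qquad \gamma(p)=\max_\nu\lambda_\nu(p).$$

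Then $\gamma$ is the gauge of the simplex with vertices $u_\nu$. It is subadditive, and with $|\cdot|$ the Euclidean norm,

$$|p|\le\gamma(p)\le n|p|. \tag{1.1}$$

After the vertical axis has been rescaled, Wood's cone is $\nabla=\{(p,t):t\ge\gamma(p)\}$. We call $t$ the *height* of $(p,t)$, and write $B(p,r)$ for a closed Euclidean ball in $\mathbb R^n$.

An *admissible region* is a non-empty closed proper subset $\mathcal A$ of $\mathbb R^{n+1}$ with $\mathcal A+\nabla=\mathcal A$. Equivalently, it is the epigraph of a function $f:\mathbb R^n\to\mathbb R$ such that

$$f(q)-f(p)\le\gamma(q-p)\quad\text{for all }p,q. \tag{1.2}$$

An *evaluation* at $q$ returns $f(q)$.

Wood's iteration starts from an *initial system*. This consists of a simplex, which we translate to $T_0=\{(p,t)\in\nabla:t\le V_0\}$, together with an admissible point $a_0$ in its top. We take this system as given, and seek the least height of an admissible point in $T_0$.

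Replacing $f$ by $\max(f,\gamma)$ preserves (1.2), leaves $\mathcal A\cap T_0$ unchanged, and costs no additional evaluations. It can only improve the lower bounds which evaluations provide. We therefore assume from now on that

$$f\ge\gamma,\qquad\text{that is,}\qquad\mathcal A\subseteq\nabla .$$

The height we seek is then $f^*=\min f$.

**The Problem.** Given the initial system and $\varepsilon\ge0$, find an admissible point whose height is guaranteed to be at most $f^*+\varepsilon$.

Evaluations on a finite set $S$ provide a lower *envelope* and a *top*,

$$g_S(p)=\max\Big\{\gamma(p),\ \max_{q\in S}\big(f(q)-\gamma(q-p)\big)\Big\},\qquad b_S=\min\Big\{V_0,\ \min_{q\in S}f(q)\Big\}.$$

The function $g_S$ satisfies (1.2), is nowhere greater than $f$, and agrees with $f$ on $S$. The *bracket* is $\{(p,t):g_S(p)\le t\le b_S\}$. Its *floor* is $\min g_S$, its *variation* is $b_S-\min g_S$, and its projection $\{p:g_S(p)\le b_S\}$ is the *localisation*.

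It will sometimes help to use the *corner coordinates* $y_\nu=t-\lambda_\nu(p)$, for $\nu=1,\dots,d$. In these coordinates $\nabla$ is the non-negative orthant, the height of a point is the mean of its coordinates, and the vertical direction is $(1,\dots,1)$. An evaluation at $q$ removes exactly those points which are strictly smaller than $(q,f(q))$ in every corner coordinate.

## 2. The best possible: Two measures of difficulty

**Definition 2.1.**

(1) A *certificate* is a finite set $S$ with $\min g_S\ge f^*-\varepsilon$. The least size of a certificate is denoted by $k(f,\varepsilon)$.

(2) An *apex set* is a finite non-empty set $Z\subset\mathbb R^n$ such that

$$f(p)\ge f^*-\varepsilon+\min_{z\in Z}\gamma(p-z)\quad\text{for all }p. \tag{2.1}$$

The least size of an apex set is denoted by $m(f,\varepsilon)$.

Either number is taken to be infinite when no such set exists.

Any deterministic method which solves the Problem for every admissible region must spend at least $k(f,\varepsilon)$ evaluations on $f$. Indeed, suppose that it evaluates on $S$ and returns a point of height $t\ge f^*$. Given $g_S$ in place of $f$, it would run in the same way. Hence $t\le\min g_S+\varepsilon$, and $S$ is a certificate. Thus $k(f,\varepsilon)$ bounds from below even the cost of a method tailored to $f$.

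The number $m(f,\varepsilon)$ counts the translates of $\nabla$, with apexes at height $f^*-\varepsilon$, needed to cover $\mathcal A$. The two measures are linked by the feature of simplex cones on which Wood's method rests: what remains after inverted cones are removed is a finite union of upright cones. The number of these is known [2, 4, 9]. We include the short lifting argument for completeness.

**Proposition 2.1.** *We have $m(f,\varepsilon)\le C_n\,(k(f,\varepsilon)+1)^{\lceil n/2\rceil}$.*

**Proof.** Let $S$ be a certificate of size $k$, and let $Q$ consist of the points $(q,f(q))$, $q\in S$, in corner coordinates. The epigraph of $g_S$ is

$$R=\{y\ge0:\text{ for each }c\in Q\text{ there is a }\nu\text{ with }y_\nu\ge c_\nu\}.$$

A point of $R$ stays in $R$ when each coordinate $y_\nu$ is rounded down to the set $\{0\}\cup\{c_\nu:c\in Q\}$. So $R$ is the union of the cones $v+\nabla$ over its finitely many coordinatewise minimal points $v$. Each of these has height at least $f^*-\varepsilon$. Since $\mathcal A\subseteq R$, their projections form an apex set.

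To count them, replace the values in each coordinate by their ranks, with $0$ having rank $0$. The points of $Q$ and the minimal points of $R$ are now integral. Put $\tau=d^2+1$ and consider the polyhedron

$$P=\Big\{x\in\mathbb R^d:\ x_\nu\ge1\text{ for all }\nu,\quad \sum_\nu\tau^{-c_\nu}x_\nu\ge1\text{ for all }c\in Q\Big\}.$$

Given a minimal point $v$, choose a vertex $x$ of $P$ minimising $\sum_\nu\tau^{-v_\nu}x_\nu$. The point $(\tau^{v_\nu})_\nu$ lies in $P$, so $x_\nu\le d\tau^{v_\nu}$ for each $\nu$. Set $y_\nu=\lfloor\log_\tau(dx_\nu)\rfloor$. Then $0\le y\le v$.

For each $c\in Q$, some term $\tau^{-c_\nu}x_\nu$ is at least $1/d$, and for that index $y_\nu\ge c_\nu$. Hence $y\in R$, and minimality gives $y=v$. Thus the vertex $x$ determines $v$.

One further inequality turns $P$ into a polytope which retains all these vertices and has at most $k+d+1$ facets. By McMullen's upper bound theorem [10], a $d$-dimensional polytope with $F$ facets has $O(F^{\lfloor d/2\rfloor})$ vertices for fixed $d$. Finally, $\lfloor d/2\rfloor=\lceil n/2\rceil$. □

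It remains to find an algorithm which spends a bounded number of evaluations for each point of an apex set it cannot see.

## 3. Bisection with restarts: The algorithm

Wood builds his initial simplex from $n+1$ evaluations at points of the form $c-ru_\nu$ [14, Definition 6.1]. We repeat this construction at every iteration, centred on the deepest point of the bracket, and call it a *restart*. All earlier evaluations are retained.

The radius of a restart is inherited from an earlier iteration nearby. It is at most half the earlier radius, and can be very much smaller if the localisation has collapsed there.

We write $g_i$, $b_i$, $V_i$ and $L_i$ for the envelope, top, variation and localisation after $i$ iterations.

**Algorithm 3.1.** Given the initial system and $\varepsilon\ge0$:

*Initial step:* Set $g_0=\gamma$ and $b_0=V_0$.

*Iterative step:* For $i=1,2,\dots$, provided $V_{i-1}>\varepsilon$:

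(1) Choose a minimiser $p_i$ of $g_{i-1}$.

(2) If $i=1$, set $\rho_1=V_0$. Otherwise set
$$\rho_i=\tfrac12\min\{r_j:\ j<i,\ |p_i-p_j|\le r_j\}.$$

(3) Evaluate $f$ at $p_i$ and at the points $p_i-30n\rho_iu_\nu$, $\nu=1,\dots,n+1$. Update the bracket.

(4) Set $r_i=\max\{|p-p_i|:p\in L_i\cap B(p_i,\rho_i)\}$, or $r_i=0$ if this intersection is empty.

*Stopping rule:* Stop as soon as the variation is at most $\varepsilon$.

*Outcome:* The lowest known admissible point has height at most $f^*+\varepsilon$.

To see that step (2) is well defined, note that for $j<i$,

$$g_j(p_i)\le g_{i-1}(p_i)\le f^*\le b_j, \tag{3.1}$$

so that $p_i\in L_j$. Since $p_1=0$ and $L_1\subseteq L_0\subseteq B(0,V_0)$, the index $j=1$ always qualifies. In particular $\rho_i\le\rho_1/2$ for $i\ge2$.

For $i\ge2$ we fix an index $j$ attaining the minimum in step (2), and call it the *parent* of $i$. It satisfies

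$$|p_i-p_j|\le r_j=2\rho_i\le\rho_j. \tag{3.2}$$

The bracket remains a finite union of Wood's standard simplexes. Step (1) selects a lowest apex, and step (4) involves only the projections of the tops.

## 4. The iterative step

Throughout this section and the next, $Z$ is a fixed apex set, and all indices refer to iterations which are actually performed.

### 4.1. The radii

**Lemma 4.1.**

(1) *If $j<i$, then $\varepsilon<n|p_i-p_j|$ and $f(p_j)-f^*\le n|p_i-p_j|$.*

(2) *If $j<i$ and $|p_i-p_j|\le\rho_j$, then $|p_i-p_j|\le r_j$ and $\rho_i\le r_j/2\le\rho_j/2$.*

(3) *If $i\ge2$, then $\varepsilon<2n\rho_i$ and $\operatorname{dist}(p_i,Z)\le6n\rho_i$. In particular $\rho_i>0$.*

**Proof.** The evaluation at $p_j$ gives
$$f(p_j)-g_{i-1}(p_i)\le\gamma(p_j-p_i)\le n|p_i-p_j|.$$
The left side is at least $V_{i-1}>\varepsilon$. By (3.1) it is also at least $f(p_j)-f^*$. This proves (1).

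Part (2) follows from $p_i\in L_j$ and steps (4) and (2) of the algorithm.

For (3), let $j$ be the parent of $i$. Part (1) and (3.2) give $\varepsilon<2n\rho_i$ and $f(p_j)-f^*\le2n\rho_i$. By (1.1) and (2.1),
$$\operatorname{dist}(p_j,Z)\le f(p_j)-f^*+\varepsilon\le4n\rho_i.$$
Hence $\operatorname{dist}(p_i,Z)\le(4n+2)\rho_i\le6n\rho_i$. □

It follows that the algorithm cannot linger at one place and one scale.

**Lemma 4.2.** *Let $x\in\mathbb R^n$, $w>0$ and $\Gamma\ge1$. The number of iterations with*
$$w/\Gamma\le\rho_i\le\Gamma w\qquad\text{and}\qquad|p_i-x|\le\Gamma w$$
*is bounded in terms of $n$ and $\Gamma$.*

**Proof.** Divide the range of radii into boundedly many classes, within each of which any two radii have ratio less than $2$. If $j<i$ belong to the same class, Lemma 4.1(2) forces $|p_i-p_j|>\rho_j\ge w/\Gamma$. A comparison of volumes bounds the number of such points in $B(x,\Gamma w)$. □

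### 4.2. The restart

The algorithm must also skip the long ranges of scales at which a part of $Z$ looks like a single point. The next definition identifies these scales.

**Definition 4.1.** For $i\ge2$, the *cluster* of iteration $i$ is
$$K_i=Z\cap B(p_i,\Lambda\rho_i),\qquad\text{where }\Lambda=70n^2.$$
It is non-empty by Lemma 4.1(3). For non-empty $K\subseteq Z$, put $\sigma(K)=\varepsilon+n\operatorname{diam}K$. Iteration $i$ is *isolated* if $\rho_i>(n+1)\sigma(K_i)$, and *crowded* otherwise.

For an isolated iteration $\operatorname{diam}K_i<\rho_i$, so

$$|z-p_i|\le7n\rho_i\quad\text{for all }z\in K_i. \tag{4.1}$$

At such an iteration the restart recovers the cone over the cluster, with an error which does not depend on the radius.

**Proposition 4.1.** *If iteration $i$ is isolated and $z\in K_i$, then*
$$g_i(p)\ge f^*-\sigma(K_i)+\gamma(p-z)\quad\text{for all }p\in B(p_i,15n\rho_i).$$

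**Proof.** Write $\rho=\rho_i$ and $q_\nu=p_i-30n\rho u_\nu$. For $p\in B(p_i,15n\rho)$ and $\mu\ne\nu$,
$$\lambda_\nu(q_\nu-p)\ge30n^2\rho-15n^2\rho,\qquad\lambda_\mu(q_\nu-p)\le-30n\rho+15n^2\rho .$$
Hence
$$\gamma(q_\nu-p)=\lambda_\nu(q_\nu-p)\quad\text{for all }p\in B(p_i,15n\rho). \tag{4.2}$$

For $y\in K_i$, (4.1) gives $\gamma(q_\nu-y)\le37n^2\rho$. For $y\in Z\setminus K_i$ we have $\gamma(q_\nu-y)>(\Lambda-30n)\rho\ge40n^2\rho$. So at the point $q_\nu$ the minimum in (2.1) is attained in $K_i$, where (4.2) applies. Therefore
$$f(q_\nu)\ge f^*-\varepsilon+\min_{y\in K_i}\lambda_\nu(q_\nu-y)\ge f^*-\sigma(K_i)+\lambda_\nu(q_\nu-z).$$
Using (4.2) again, together with the linearity of $\lambda_\nu$,
$$g_i(p)\ge f(q_\nu)-\lambda_\nu(q_\nu-p)\ge f^*-\sigma(K_i)+\lambda_\nu(p-z).$$
Now take the maximum over $\nu$. □

## 5. Convergence results

We count the isolated and the crowded iterations separately.

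**Lemma 5.1.** *At most $C_n$ isolated iterations have a given cluster $K$.*

**Proof.** Put $\sigma=\sigma(K)$ and fix $z\in K$. Let $I$ be the set of isolated iterations with cluster $K$. Every $i\in I$ has $\rho_i>(n+1)\sigma\ge2\sigma$. Call $i\in I$ *central* if $|p_i-z|\le\sigma$.

*Case 1: central iterations.* We show that there are at most two. Suppose that $i<j<l$ are central. Since $|p_j-p_i|\le2\sigma<\rho_i$, Lemma 4.1(2) gives $\rho_j\le\rho_i/2$. Hence $B(p_j,\rho_j)\subseteq B(p_i,2\rho_i)$.

Lemma 4.1(1), applied to $j$ and $l$, gives $b_j\le f(p_j)\le f^*+2n\sigma$. So by Proposition 4.1, every $p\in L_j\cap B(p_j,\rho_j)$ satisfies
$$f^*-\sigma+|p-z|\le g_i(p)\le g_j(p)\le b_j\le f^*+2n\sigma .$$
It follows that $r_j\le(2n+2)\sigma$. Since $|p_l-p_j|\le2\sigma<\rho_j$, Lemma 4.1(2) now gives $\rho_l\le(n+1)\sigma$. This contradicts $l\in I$.

*Case 2: the remaining iterations.* Let $i$ be the first member of $I$, let $j$ be its parent, and let $l>i$ be a member of $I$ which is not central. We show that $\rho_l$ is comparable with $\rho_j$.

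If $p_l$ lay in $B(p_i,15n\rho_i)$, then (3.1) and Proposition 4.1 would give $|p_l-z|\le\sigma$. So, using (4.1),
$$15n\rho_i<|p_l-p_i|\le7n(\rho_l+\rho_i),$$
and in particular $\rho_l>\rho_i$. By (3.2) we obtain
$$r_j=2\rho_i<|p_l-p_j|\le16n\rho_l.$$
Lemma 4.1(2) strengthens this to
$$\rho_j<|p_l-p_j|\le16n\rho_l. \tag{5.1}$$

We claim also that $\rho_l\le2\rho_j$. This is clear if $j=1$, so let $j\ge2$. By (3.2), $B(p_j,\Lambda\rho_j)$ contains $B(p_i,\Lambda\rho_i)$, so $K_j\supseteq K$. Equality would place $j$ in $I$, because $\rho_j>\rho_i$, and this is contrary to the choice of $i$. Hence there is a point $y\in K_j\setminus K$. As $y\notin K_l$,
$$\Lambda\rho_l<|y-p_l|\le\Lambda\rho_j+16n\rho_l.$$
Since $\Lambda\ge32n$, the claim follows.

By (5.1) and the claim, every such $l$ is counted by Lemma 4.2 with $x=p_j$, $w=\rho_j$ and $\Gamma=32n$. □

**Lemma 5.2.** *The isolated iterations have at most $2|Z|-1$ distinct clusters.*

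**Proof.** Let $i$ and $l$ be isolated, with $\rho_i\le\rho_l$, and suppose that their clusters meet. By (4.1), every point of $K_i$ is within $\operatorname{diam}K_i+7n\rho_l\le8n\rho_l$ of $p_l$. Hence $K_i\subseteq K_l$.

The clusters are therefore non-empty subsets of $Z$, any two of which are nested or disjoint. Such a family has at most $2|Z|-1$ members. □

**Lemma 5.3.** *At most $C_n|Z|$ iterations are crowded.*

**Proof.** A crowded iteration satisfies $\rho_i\le4n\varepsilon$ or $\rho_i\le4n^2\operatorname{diam}K_i$.

In the first case Lemma 4.1(3) gives $0<\varepsilon/(2n)<\rho_i\le4n\varepsilon$, and places $p_i$ within $24n^2\varepsilon$ of a point of $Z$. Lemma 4.2, with $w=\varepsilon$, allows at most $C_n$ such iterations for each point of $Z$.

For the second case, list $Z$ as $z_1,z_2,\dots$, with each point as far as possible from the set of its predecessors. Let $w_a$ be the distance from $z_a$ to that set, with $w_1=\infty$. The sequence $w_a$ is non-increasing. For any $\theta>0$, every point of $Z$ is within $\theta$ of some $z_a$ with $w_a>\theta$.

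Take $\theta=\rho_i/(12n^2)$. The cluster $K_i$ contains two points at least $3\theta$ apart. They are within $\theta$ of points $z_a$ and $z_c$ with $w_a,w_c>\theta$, and these must be distinct, say $a<c$. Then
$$\theta<w_c\le|z_c-z_a|\le2\Lambda\rho_i+2\theta,\qquad|p_i-z_c|\le\Lambda\rho_i+\theta .$$
Assign iteration $i$ to $z_c$. By Lemma 4.2, with $x=z_c$ and $w=w_c$, at most $C_n$ iterations are assigned to any one point. □

We can now prove the main theorem.

**Theorem 5.1.** *Let $f\ge\gamma$ satisfy (1.2), and let $\varepsilon\ge0$. However ties are broken, the number of evaluations made by Algorithm 3.1 is at most*
$$C_n\,m(f,\varepsilon),$$
*and hence at most*
$$C_n\,\big(k(f,\varepsilon)+1\big)^{\lceil n/2\rceil}.$$

**Proof.** We may suppose that $m(f,\varepsilon)$ is finite, and take $Z$ of this size. Every iteration after the first is isolated or crowded. Lemmas 5.1–5.3 bound their total number by $C_n|Z|$, and each iteration makes $n+2$ evaluations. The second bound follows from Proposition 2.1. □

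**Corollary 5.1.** *Under the same assumptions:*

(1) *For $n=2$, the algorithm makes at most $C(k(f,\varepsilon)+1)$ evaluations, where $C$ is an absolute constant.*

(2) *For every $n$, if some finite set of evaluations gives the floor $f^*$, then the algorithm with $\varepsilon=0$ stops at an exact global minimiser.*

**Remark 5.1.** For $\varepsilon>0$ the algorithm is never worse in order than a uniform grid. Let $Z$ be an $(\varepsilon/n)$-net of $L_0$. Then (2.1) is immediate for $p\in L_0$. For $p\notin L_0$, take $z\in Z$ within $\varepsilon/n$ of $V_0p/\gamma(p)$. This gives
$$\gamma(p-z)\le\gamma(p)-V_0+\varepsilon\le f(p)-f^*+\varepsilon.$$
Hence $m(f,\varepsilon)\le C_n(1+V_0/\varepsilon)^n$.

## 6. Membership tests

Wood first poses his problem with only a test for membership of $\mathcal A$. In that setting each evaluation can be replaced by one ordinary bisection.

**Corollary 6.1.** *Let $f$ and $\varepsilon$ be as in Theorem 5.1, and let $\delta>0$. An admissible point of height at most $f^*+\varepsilon+2\delta$ can be found and certified with at most*
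$$C_n\big(k(f,\varepsilon)+1\big)^{\lceil n/2\rceil}\log(2+V_0/\delta)$$
*membership tests.*

**Proof.** Let $\mathcal A'$ consist of the points which lie in $\mathcal A$ after their corner coordinates are rounded down to multiples of $\delta$. This is an admissible region, and its function $f'$ satisfies $f\le f'\le f+\delta$. Hence $m(f',\varepsilon+\delta)\le m(f,\varepsilon)$. Run Algorithm 3.1 on $f'$ with tolerance $\varepsilon+\delta$, after raising $a_0$ by $\delta$.

Every evaluation point $q$ has $|q|\le(30n+1)(V_0+\delta)$. So $0\le f'(q)\le C_n(V_0+\delta)$, by (1.2). Moreover, some corner coordinate of $(q,f'(q))$ is a multiple of $\delta$. This leaves at most $C_n(1+V_0/\delta)$ candidates for $f'(q)$, and bisection finds the right one. □

If only the floor is wanted, the dependence on the size of the certificate can be made linear in every dimension, at the price of a power of $\log(V_0/\delta)$.

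Work in corner coordinates, in units of $\delta$. Let $E$ be the least positive integer with $2^E>dV_0/\delta$. A *dyadic block* is a set of integers $\{a2^e,\dots,(a+1)2^e-1\}$, with $a\ge0$ and $0\le e\le E$. A *dyadic box* is a product of $d$ such blocks. A lattice point is *excluded* if it is coordinatewise at most some point already found to be inadmissible.

**Algorithm 6.1.**

*Iterative step:* Choose a lowest non-negative lattice point $v$ which is not excluded, and report its height minus $\delta$. Test the largest corner of each of the $(E+1)^d$ dyadic boxes containing $v$.

*Stopping rule:* Stop if $v$ itself is admissible.

**Theorem 6.1.** *Let $f\ge\gamma$ satisfy (1.2). Every number reported by Algorithm 6.1 is a lower bound for $f^*$. For every finite set $S$, a bound of at least $\min g_S-\delta$ is reported after at most $|S|(E+1)^{2n+2}$ membership tests.*

**Proof.** Rounding a lowest point of $\mathcal A$ up to the lattice gives an admissible point of height at most $f^*+\delta$. This point is never excluded, which proves the first claim.

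For $q\in S$, consider the points of $\{0,\dots,2^E-1\}^d$ which are strictly smaller than $(q,f(q))$ in every corner coordinate. They are inadmissible, and they form a product of initial intervals of integers. Each interval is a union of at most $E$ dyadic blocks. As $q$ ranges over $S$ we obtain at most $|S|E^d$ dyadic boxes, all consisting of inadmissible points.

Suppose that the chosen point $v$ has height less than $\min g_S$. Since $\min g_S\le V_0$, its coordinates are less than $2^E$. It lies in $\nabla$ but below the envelope $g_S$, so it belongs to one of our boxes. The largest corner of this box is now tested, and the whole box becomes excluded. This can happen only once for each box. So after at most $|S|E^d$ iterations the chosen point has height at least $\min g_S$. □

## 7. Examples

Both examples hide a small dip in one of many places, and both use the following observation.

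Let $f_1,\dots,f_N$ share an initial system. Suppose that each $f_j$ agrees with a fixed function $f_0$ outside a set $D_j$, that these sets are disjoint, and that every acceptable answer for $f_j$ lies over $D_j$. Then

$$\text{any method limited to }T\text{ evaluations succeeds on some }f_j\text{ with probability at most }\frac{T+1}{N}. \tag{7.1}$$

To see this, fix the random choices of the method and run it on $f_0$. It visits at most $T$ of the sets $D_j$. On all the other $f_j$ it gives one and the same answer, which is acceptable for at most one of them. Averaging over the random choices and over $j$ gives (7.1).

**Example 1.** A product of staircases shows that the exponent in Theorem 5.1 cannot be improved.

**Theorem 7.1.** *Let $n\ge1$, $e=\lceil n/2\rceil$, $k\ge e+1$ and $\varepsilon\ge0$. There is a family of $N\ge(k/e)^e$ admissible regions, with a common initial system, such that:*

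(1) *for each region, at most $k$ suitably placed evaluations give a bracket of variation zero;*

(2) *any method, deterministic or randomised, which on each region finds an admissible point within $\varepsilon$ of the least height with probability at least $\frac12$ must be allowed at least $N/2-1$ evaluations.*

**Proof.** The construction can be dilated, so we may suppose that $\varepsilon<1/(2d)$. Use corner coordinates, and put $s=\lfloor(k-1)/e\rfloor$. Let $H$ consist of the $N=(s+1)^e$ points
$$h=(c_1,s-c_1,\ c_2,s-c_2,\ \dots,\ c_e,s-c_e),\qquad c_l\in\{0,\dots,s\},$$
with a final coordinate $0$ when $d$ is odd. Each has coordinate sum $es$. Define
$$\mathcal A_0=(H+\nabla)\cap\Big\{y:\sum_\nu y_\nu\ge es+\tfrac12\Big\},\qquad\mathcal A_h=\mathcal A_0\cup(h+\nabla)\quad(h\in H).$$
These regions are admissible, lie in $\nabla$, and contain $a_0=(s+1,\dots,s+1)$. The lowest point of $\mathcal A_h$ is $h$.

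For (1), let $1\le l\le e$ and $0\le a<s$. Consider the point whose $l$th pair of coordinates is $(a+1,s-a)$ and whose other coordinates all equal $es$. No point vertically below it lies in $H+\nabla$. An evaluation on this vertical line therefore removes everything strictly smaller than the point. Make these $es$ evaluations, and let $y\ge0$ be a point which survives them.

If some coordinate of $y$ is at least $es$, so is the sum of its coordinates. Otherwise, for each $l$, either $y_{2l-1}\ge s$, or the choice $a=\lfloor y_{2l-1}\rfloor$ shows that $y_{2l}\ge s-a$. Each pair then has sum at least $s$, and again the total is at least $es$. So the floor is the height of $h$. One more evaluation, over $h$, makes the variation zero, and $es+1\le k$.

For (2), note that $\mathcal A_h\setminus\mathcal A_0$ is the small simplex
$$\Delta_h=\Big\{y\ge h:\sum_\nu y_\nu<es+\tfrac12\Big\},$$
and that it contains every acceptable answer for $\mathcal A_h$. Suppose that $y\in\Delta_h$ and $y'\in\Delta_{h'}$ lie on one vertical line. Then $y-y'=(t,\dots,t)$ with $|t|<1/(2d)$. So $h$ and $h'$ differ by less than $\frac12+\frac1{2d}<1$ in each coordinate, and $h=h'$. The projections of the simplexes $\Delta_h$ are thus disjoint, and (7.1) applies. □

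In particular, a method which stays within a constant factor of $k(f,\varepsilon)+1$ on every problem exists precisely when $n\le2$.

**Example 2.** Now replace $\gamma$ by a norm in the definitions of Section 1. Two inverted cones can then face one another across a long, narrow valley.

**Theorem 7.2.** *Let $n\ge2$, and let the cone be defined by any norm on $\mathbb R^n$. For every $N$ there are a tolerance $\varepsilon>0$ and $N$ admissible regions, with a common initial system, such that:*

(1) *for each region, at most $5^n+3$ suitably placed evaluations give a bracket of variation at most $\varepsilon$;*

(2) *conclusion (2) of Theorem 7.1 holds for this family.*

**Proof.** Place the apex of the initial cone at $(0,-1)$, and take $a_0=(0,1)$. Choose a unit vector $v$ at which the norm $\|\cdot\|$ is differentiable, with derivative $\varphi$. Then $\varphi(v)=1$, $|\varphi(p)|\le\|p\|$, and
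$$\max\{1-\|v-p\|,\ 1-\|v+p\|\}=|\varphi(p)|+o(\|p\|)\quad\text{as }p\to0. \tag{7.2}$$
Choose $s\in(0,\frac12)$ so small that, with $\varepsilon=s/(4N)$, the left side of (7.2) is at least $-\varepsilon$ whenever $\|p\|\le2s$.

Let $w$ be a unit vector with $\varphi(w)=0$, and put $z_j=4j\varepsilon w$ for $j=1,\dots,N$. Define
$$F(p)=\max\{|\varphi(p)|,\ \|p\|-s\},\qquad f_0=\max\{F,2\varepsilon\},\qquad f_j(p)=\min\{f_0(p),\ \|p-z_j\|\}.$$
These functions are 1-Lipschitz, and $f_j$ has minimum $0$ at $z_j$. Since $\|p-z_j\|\ge F(p)$, we have $f_j\ge F$. For the same reason $f_j=f_0$ outside the open norm ball of radius $2\varepsilon$ about $z_j$. These balls are disjoint, and every acceptable answer for $f_j$ lies over the $j$th. So (7.1) gives (2).

For (1), evaluate at $z_j$, at $\pm v$, and on a $\frac12$-net of the unit sphere with at most $5^n$ points. The top is then $0$. We check the envelope in three ranges.

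- If $\|p\|\ge1$, the initial cone gives the bound $0$.
- If $\|p\|\le2s$, the values $f_j(\pm v)\ge1$ give the bound $-\varepsilon$, by the choice of $s$.
- If $2s\le\|p\|\le1$, take a net point $q$ within $\frac12$ of $p/\|p\|$. Then $\|q-p\|\le1-\|p\|/2$, so $f_j(q)-\|q-p\|\ge\|p\|/2-s\ge0$.

The variation is therefore at most $\varepsilon$. □

## 8. Discussion

Wood offered the simplex cone as a convenient counterpart to the spherical cone of Mladineo [11]. It removes less at each evaluation, but leaves a bracket which is easy to store. The results here show that it has a further advantage. For the simplex cone, a short proof of near-optimality can always be found at a cost polynomial in its length. For the cone of a norm in two or more variables it cannot. Each cone is judged here against its own certificates, and we do not claim that simplex certificates are as short as spherical ones.

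The deepest point rule is due to Piyavskii [12] and Shubert [13]. Its use with simplex brackets was proposed in [14] and studied in [15]. Comparison with a best possible choice of evaluations goes back to Danilin [6] and to Hansen, Jaumard and Lu [8], and Corollary 5.1(1) is a two-variable counterpart of their results.

The closest work in several variables is that of Bachoc, Cesari and Gerchinovitz [3]. They describe the cost of certified optimisation by the integral of $(f-f^*+\varepsilon)^{-n}$, up to a logarithm and a factor depending on the slack. They also observe that this description can fail when there is no slack. Zhao [16] gives a lower bound without the logarithm, again assuming slack. In Wood's setting the integral cannot be the right measure: for $f=\gamma$ it grows like $\log(1/\varepsilon)$, while $m(f,\varepsilon)=1$.

Several of our tools are borrowed. The count of corners in Proposition 2.1, the lifting used to prove it, and the product of staircases which attains it are familiar from monomial ideals, tropical convexity and range searching [2, 4, 9]. Lemmas 5.2 and 5.3 use the principle, underlying well-separated pair decompositions [5], that a finite set has only linearly many significant places and scales. The ordering in Lemma 5.3 is that of Gonzalez [7]. Algorithm 6.1 adapts the use of dyadic boxes for certificates of database joins in [1]. The new ingredients are the rule for the restart radius, Proposition 4.1 and Lemma 5.1. Together they show that an arbitrarily long range of empty scales is crossed at bounded cost.

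Some questions remain. Our constants come from volume comparisons and are large, and we have not tested the algorithm numerically. We do not know whether the plain deepest point method, without restarts, satisfies Theorem 5.1. Nor have we treated domains other than the initial simplex, or determined which other asymmetric cones admit a bound in terms of the certificate alone.

## References

[1] M. Abo Khamis, H.Q. Ngo, C. Ré and A. Rudra, "Joins via geometric resolutions: Worst case and beyond," *ACM Transactions on Database Systems* 41 (2016), Article 22.

[2] X. Allamigeon, S. Gaubert and R.D. Katz, "The number of extreme points of tropical polyhedra," *Journal of Combinatorial Theory, Series A* 118 (2011) 162–189.

[3] F. Bachoc, T. Cesari and S. Gerchinovitz, "Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates," *Advances in Neural Information Processing Systems* 34 (2021); arXiv:2102.01977.

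[4] D. Bayer, I. Peeva and B. Sturmfels, "Monomial resolutions," *Mathematical Research Letters* 5 (1998) 31–46.

[5] P.B. Callahan and S.R. Kosaraju, "A decomposition of multidimensional point sets with applications to $k$-nearest-neighbors and $n$-body potential fields," *Journal of the ACM* 42 (1995) 67–90.

[6] Yu.M. Danilin, "Estimation of the efficiency of an absolute-minimum-finding algorithm," *USSR Computational Mathematics and Mathematical Physics* 11 (1971) 261–267.

[7] T.F. Gonzalez, "Clustering to minimize the maximum intercluster distance," *Theoretical Computer Science* 38 (1985) 293–306.

[8] P. Hansen, B. Jaumard and S.-H. Lu, "On the number of iterations of Piyavskii's global optimization algorithm," *Mathematics of Operations Research* 16 (1991) 334–350.

[9] H. Kaplan, N. Rubin, M. Sharir and E. Verbin, "Efficient colored orthogonal range counting," *SIAM Journal on Computing* 38 (2008) 982–1011.

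[10] P. McMullen, "The maximum numbers of faces of a convex polytope," *Mathematika* 17 (1970) 179–184.

[11] R.H. Mladineo, "An algorithm for finding the global maximum of a multimodal, multivariate function," *Mathematical Programming* 34 (1986) 188–200.

[12] S.A. Piyavskii, "An algorithm for finding the absolute extremum of a function," *USSR Computational Mathematics and Mathematical Physics* 12 (1972) 57–67.

[13] B.O. Shubert, "A sequential method seeking the global maximum of a function," *SIAM Journal on Numerical Analysis* 9 (1972) 379–388.

[14] G.R. Wood, "The bisection method in higher dimensions," *Mathematical Programming* 55 (1992) 319–337.

[15] Zhang Baoping, G.R. Wood and W.P. Baritompa, "Multidimensional bisection: The performance and the context," *Journal of Global Optimization* 3 (1993) 337–358.

[16] R. Zhao, "The instance-dependent price of certified Lipschitz optimization," arXiv:2612.00986 (2026).
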